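# Settling the Bit Complexity of Zero-Shot Reinforcement Learning with Linear Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much an agent must remember about a Markov decision process (MDP) whose reward is announced only afterwards. The transition kernel is summarised in a single message. From this message, an $\epsilon$-optimal policy must be produced for any linear combination of $d$ known reward features. For fixed $d\ge3$, $S$ states, $3\le A\le S$ actions and effective horizon $H$, we show that the optimal number of bits is, up to logarithmic factors,

$$\min\Big\{S^2A,\ \ SA\,H^{\frac{d-2}{d+2}}\epsilon^{-\frac{2(d-1)}{d+2}},\ \ S\,\epsilon^{-\frac{d-1}{2}}\Big\}.$$

The middle term is attained by a sparse transition model. It is polynomially smaller, in both $H$ and $1/\epsilon$, than the $SAH/\epsilon^2$ sampled transitions that a minimax-optimal model-based learner stores. The lower bound is information-theoretic and applies to every representation of the dynamics.

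## 1 Introduction

Reinforcement learning (RL) systems are often trained before anyone knows what they will be asked to optimise. A treatment planner may be shipped to many patients, each of whom weighs efficacy, side effects and cost differently. A standard model takes the reward to be a linear combination of $d$ known features, with weights that arrive after training. This is the setting of successor features (Barreto et al., 2017) and of multi-objective RL with linear preferences (Roijers et al., 2013). Whatever the agent knows about the dynamics must then be kept in a finite description that serves all weights.

Three descriptions are in common use. The agent can store the whole transition table. It can store sampled transitions, of which $\tilde O(H/\epsilon^2)$ per state-action pair suffice when values are normalised to $[-1,1]$ (Azar et al., 2013; Agarwal et al., 2020; Li et al., 2024). Finally, it can store policies with their successor features (Alegre et al., 2022). This amounts to approximating a convex body at each state, which takes about $\epsilon^{-(d-1)/2}$ points (Dudley, 1974; Bronshtein and Ivanov, 1975). Work on value equivalence argues that a model used only for planning should be more compressible than a faithful one (Grimm et al., 2020; Arumugam and Van Roy, 2022). To our knowledge, the best possible compression has not been determined.

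In this paper we determine it for every fixed $d\ge3$. The answer involves the quantity

$$\kappa=H^{\frac{d-2}{d+2}}\,\epsilon^{-\frac{2(d-1)}{d+2}}.\tag{1}$$

With four features, for instance, $\kappa=H^{1/3}/\epsilon$, against $H/\epsilon^2$ for sampled transitions and $\epsilon^{-3/2}$ for stored policies.

| Description | Bits | Reference |
|---|---|---|
| Transition table | $\tilde O(S^2A)$ | Section 2.1 |
| Sampled transitions | $\tilde O(SAH/\epsilon^2)$ | Li et al. (2024) |
| Sparse model (Algorithm 1) | $\tilde O(SA\max\{H,\kappa\})$ | Theorem 4 |
| Stored policies (Algorithm 2) | $\tilde O(S\epsilon^{-(d-1)/2})$ | Theorem 5 |
| Lower bound | $\tilde\Omega(\min\{S^2A,\ SA\kappa,\ S\epsilon^{-(d-1)/2}\})$ | Theorem 3 |

*Table 1: Message length for accuracy $\epsilon$, with $S$ states, $A$ actions, effective horizon $H$ and $d$ reward features.*

Table 1 collects the bounds. Our contributions are the following.

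- We prove a lower bound for arbitrary randomised descriptions. It is tight in $S$, $A$, $H$ and $\epsilon$ simultaneously, up to logarithmic factors.
- We show that every MDP has a substitute with $\tilde O(\max\{H,\kappa\})$ successors per state-action pair, whose optimal policies are $\epsilon$-optimal in the original MDP for all weights at once.
- We obtain the exact exponent of $H$ through a potential function that limits how often the shape of the value function, viewed as a function of the weights, can change along a trajectory.

## 2 Problem Formulations

An MDP has states $[S]$, actions $[A]$, transition rows $P_{sa}$ and discount factor $\gamma\in[1/2,1)$. We put $H=1/(1-\gamma)$. The features $\phi(s,a)\in\mathbb R^d$ have Euclidean norm at most one, and a *task* is a vector $w$ in the unit ball. A stationary, possibly randomised, policy $\pi$ has value

$$V^\pi_w(s)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^t\langle\phi(s_t,a_t),w\rangle\ \Big|\ s_0=s\Big].$$

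The optimal value is $V^*_w$.

A *$B$-bit scheme* consists of an encoder, which maps $P$ to a message $Y\in\{0,1\}^B$, and a decoder, which maps $(Y,w)$ to a stationary policy. Both know $\phi$ and $\gamma$, and they may share randomness.

**Definition 1.** The worst-case risk of a scheme is
$$\sup_{P,w,s}\ \mathbb E\big[V_w^*(s)-V_w^{\pi(Y,w)}(s)\big].$$

**Definition 2.** The bit complexity $B^*(\epsilon)$ is the smallest $B$ such that every feature map admits a $B$-bit scheme with worst-case risk at most $\epsilon$.

Our upper bounds use deterministic schemes, so one message serves all tasks and states. Our lower bound hides a random sign vector in an MDP and bounds the information that a short message carries about it. Ziomek et al. (2022) use this method for distributed value prediction, following Zhang et al. (2013).

Throughout, $d\ge3$ is fixed and $D=d-1$. The letters $c,C$ denote positive constants that depend only on $d$, and unnumbered constants may change between occurrences. Tildes hide such constants and powers of $\log(SAH/\epsilon)$ that depend only on $d$. We write $|\cdot|$ for Euclidean norm, volume or cardinality, and $py=\sum_jp_jy_j$.

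### 2.1 Quantisation Precision and Affine Tasks

Suppose that corresponding rows of two kernels are within $\xi$ in $\ell_1$. By the Bellman equation, their policy values and optimal action values differ by at most $H\xi|w|$. Hence a kernel with $k$ nonzero entries per row can be sent, to any inverse-polynomial precision, in $\tilde O(SAk)$ bits. In particular, $B^*(\epsilon)=\tilde O(S^2A)$.

Values are positively homogeneous in $w$, so for upper bounds it suffices to treat $\|w\|_\infty=1$. Each of the $2d$ faces of this cube is parametrised by $x\in X=[-1,1]^D$. On a fixed face, the reward $r_x(s,a)$ extends to an affine, 1-Lipschitz function of $x\in\mathbb R^D$. So does each policy value $V_s^\pi(x)$. The optimal value $V_s(x)$ is therefore convex and 1-Lipschitz on $\mathbb R^D$.

## 3 Planning from an Arbitrary Description

We begin with the limit that every scheme must obey.

**Theorem 3.** *There are $S_0$ and $\epsilon_0>0$, depending only on $d$, such that for $S\ge S_0$, $3\le A\le S$ and $\epsilon\le\epsilon_0$,*
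$$B^*(\epsilon)\ge\tilde\Omega\Big(\min\big\{S^2A,\ SA\kappa,\ S\epsilon^{-(d-1)/2}\big\}\Big).$$

**Proof (sketch).** The complete argument is in Appendix B. We construct an optimal stopping problem whose tasks lie in $b^D\le H$ small regions. At a *hub* state the agent picks an action and receives a random offer. An offer is worth accepting only if it belongs to the region of the current task. Otherwise the agent returns to a random hub, so it makes about $b^D$ decisions and their errors add up.

Each pair of hub actions hides $m^D$ signs per region in its offer probabilities. Ignoring these signs costs about $b^{-2}m^{-(D+3)/2}$ in value. A small task-dependent bonus gives each of $q^D$ action pairs its own grid of tasks, which is possible while $(bmq)^{-2}\gtrsim\epsilon$. A good decoder then reveals most of $\Omega(S(bmq)^D)$ independent signs, and we optimise over $b,m,q$. ∎

The factor $H^{(d-2)/(d+2)}$ reflects a trade-off. More regions lengthen the search for an offer, but they also shrink the value at stake in each region. We next show that no MDP can exploit the horizon more effectively.

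## 4 Planning in a Sparse Model

Independent sampling spends successors on estimating quantities that could be preserved exactly. Algorithm 1 preserves the expected next-state value at a set of reference tasks, so that only an interpolation residual is left to sample. Appendix C specifies its parameters.

> **Algorithm 1: Sparse model**
>
> *Encoder.* For each $(s,a)$, with $p=P_{sa}$:
> 1. At each of logarithmically many scales, cover the tasks by cells on which $\sum_jp_jV_j$ is nearly affine.
> 2. For each cell, mark the successors $j$ for which $V_j$ is far from affine on that cell.
> 3. Round $p$ to a sparse distribution, favouring marked successors. Preserve exactly the expected values at cell vertices and the probability of every marked set.
> 4. Quantise the result and send it.
>
> *Decoder.* Return an optimal deterministic policy of the received model.

**Theorem 4.** *For every $P$, $\phi$ and $\epsilon\le1/2$, there is a kernel $\hat P$ with $\tilde O(\max\{H,\kappa\})$ nonzero entries per row such that, for all tasks $w$ and all states:*

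1. *the optimal values of $\hat P$ and $P$ differ by at most $\epsilon$;*
2. *every optimal deterministic policy of $\hat P$ is $\epsilon$-optimal in $P$.*

*Moreover, $B^*(\epsilon)\le\tilde O(SA\max\{H,\kappa\})$.*

**Proof (sketch).** The complete argument is in Appendix C. With about $k$ cells, the interpolation residual has mean of order $\eta=k^{-2/D}$. Put $\lambda=(k/H)^{1/D}$. Residuals below $\lambda\eta$ are handled by ordinary sampling. By convexity, a larger residual also makes the successor unusual on a coarser cell. Coarse cells are few, so each can receive many samples.

Both kinds of error are charged to the expected decrease of one bounded concave potential. The charges telescope along a trajectory and leave a total error of $\tilde O(\eta\lambda^{(1-D)/2})$. This equals $\epsilon$ when $k\approx\kappa$. ∎

## 5 Planning from Stored Policies

When $A$ or $H$ is large, it is cheaper to store decisions than transitions. To cover this regime we use generalised policy improvement (Barreto et al., 2017), with a penalty that lets each state keep its own short list. Appendix D defines the scores.

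> **Algorithm 2: Stored policies**
>
> *Encoder.* For each state $s$ and each cell adapted to $V_s$, take an optimal policy for the centre of the cell. Send the index of the cell, the policy's action at $s$, and its penalised value as an affine function of the task.
>
> *Decoder.* At each state, play the action with the highest score among the stored cells that surround the task.

**Theorem 5.** *For $\epsilon\le1/2$, Algorithm 2 gives $B^*(\epsilon)\le\tilde O(S\epsilon^{-(d-1)/2})$.*

**Proof (sketch).** The complete argument is in Appendix D. Each score is a subsolution of the Bellman equation of its policy. Following the highest score therefore earns at least that score, which is within $\epsilon$ of optimal. ∎

**Corollary 6.** *Under the conditions of Theorem 3,*
$$B^*(\epsilon)=\tilde\Theta\Big(\min\big\{S^2A,\ SA\kappa,\ S\epsilon^{-(d-1)/2}\big\}\Big).$$

**Proof.** The number $\kappa=H^{\frac{D-1}{D+3}}(\epsilon^{-D/2})^{\frac4{D+3}}$ lies between $H$ and $\epsilon^{-D/2}$. If $\kappa\ge H$, Theorem 4 attains the middle term. Otherwise $\kappa\ge\epsilon^{-D/2}$, and the middle term can be dropped from the minimum. Section 2.1 and Theorem 5 attain the other two terms. ∎

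## 6 Discussions

We have characterised how many bits are needed to plan for a fixed-dimensional family of rewards. Depending on the parameters, the best description is the full table, a sparse model, or a list of decisions.

The closest mathematical results concern averages of ridge functions. The exponent $2(d-1)/(d+2)$ governs the approximation of zonoids by zonotopes (Bourgain et al., 1989; Matoušek, 1996). Li, Lin and Woodruff (2023) showed that it also governs arbitrary data structures for the $\ell_1$ subspace sketch problem. Our Lemma 10 is an interpolation form of these lower bounds, and preserving affine parts exactly is an idea from Matoušek's construction. Those problems involve a single average. They have no counterpart to the Bellman recursion, the exponent of $H$, or the competition between actions.

Within RL, Arumugam and Van Roy (2022) express regret through a rate-distortion function for value-equivalent models. Harwood et al. (2026) compute the information that a single optimal policy carries about its environment. Wang (2026) studies how many samples are needed to serve many rewards. We count what must be retained once the dynamics are known, which can be polynomially less than the sampled data.

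Our results have several limits. The dimension is fixed, and the constants and logarithmic powers grow with it. The lower bound concerns stationary policies, so it does not cover agents that keep learning after deployment. We have also not analysed the running time of the encoders. Growing dimension and streaming constructions of the sparse model remain open.

## References

- A. Agarwal, S. Kakade, L. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.
- L. Alegre, A. Bazzan, B. da Silva. Optimistic linear support and successor features as a basis for optimal policy transfer. ICML, 2022.
- D. Arumugam, B. Van Roy. Deciding what to model: value-equivalent sampling for reinforcement learning. NeurIPS, 2022.
- M. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.
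- N. Bansal. On a generalization of iterated and randomized rounding. STOC, 2019.
- N. Bansal, S. Garg. Algorithmic discrepancy beyond partial coloring. STOC, 2017.
- A. Barreto et al. Successor features for transfer in reinforcement learning. NeurIPS, 2017.
- J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. Acta Mathematica, 1989.
- E. Bronshtein, L. Ivanov. The approximation of convex sets by polyhedra. Siberian Mathematical Journal, 1975.
- R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. Journal of Approximation Theory, 1974.
- G. Ewald, D. Larman, C. Rogers. The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika, 1970.
- C. Grimm, A. Barreto, S. Singh, D. Silver. The value equivalence principle for model-based reinforcement learning. NeurIPS, 2020.
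- A. Harwood, J. Faustino, A. Altair. Calculating mutual information between a reward maximizer and its environment. arXiv:2602.12963, 2026.
- B. Klartag. On convex perturbations with a bounded isotropic constant. GAFA, 2006.
- G. Li, Y. Wei, Y. Chi, Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. Operations Research, 2024.
- Y. Li, H. Lin, D. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. SODA, 2023.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.
- J. Matoušek. Improved upper bounds for approximation by zonotopes. Acta Mathematica, 1996.
- D. Roijers, P. Vamplew, S. Whiteson, R. Dazeley. A survey of multi-objective sequential decision-making. JAIR, 2013.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
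- Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.
- Y. Zhang, J. Duchi, M. Jordan, M. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. NeurIPS, 2013.
- J. Ziomek, J. Wang, Y. Yang. Settling the communication complexity for distributed offline reinforcement learning. arXiv:2202.04862, 2022.

## Appendix A. General methods for the upper bounds

### A.1 Rounding with exact constraints

The next lemma is the sub-isotropic rounding of Bansal (2019), stopped early. We include a proof, which uses his potential function.

**Lemma 7.** *Let $p$ be a distribution on $[S]$ and let $\omega_j>0$ be weights. Fix $n$ vectors in $\mathbb R^S$, one of which is the all-ones vector. There is a random distribution $\hat p$ with at most $p\omega+2n+2$ nonzero entries that has the same inner product as $p$ with each of these vectors. For every fixed $e\in\mathbb R^S$ and $t>0$, with probability at least $1-2\exp(-t)$,*
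$$|(\hat p-p)e|\le C\sqrt{t\sum_jp_je_j^2/\omega_j}+Ct\max_{j:p_j>0}|e_j|/\omega_j .$$

**Proof.** Discard the coordinates with $p_j=0$. Let $y_j$ start at the fractional part $y_j^0$ of $p_j\omega_j$. The output will be $\hat p_j=(\lfloor p_j\omega_j\rfloor+y_j)/\omega_j$. We move $y$ inside the unit cube, preserving $\sum_jy_j$ and the $n$ inner products, and freeze coordinates that reach 0 or 1. We stop when at most $2n+2$ coordinates are unfrozen, which gives the support bound.

We use the following result (Bansal and Garg, 2017; see Bansal, 2019, Theorem 2.5). For any subspace of $\mathbb R^N$ of dimension at most $N/2$, some nonzero matrix $U\succeq0$ annihilates the subspace and satisfies $U\preceq4\operatorname{diag}(U)$.

Apply it to the constraints on the unfrozen coordinates, and write $U=\sum_i\varrho_iv_iv_i^\top$ with unit eigenvectors $v_i$. Let $s_i\le S^{-1/2}$ be maximal such that both $y\pm s_iv_i$ lie in the cube. Choose $i$ with probability proportional to $\varrho_i/s_i^2$, and move by $\Delta=\pm s_iv_i$ with a fair sign. The step is centred, has covariance proportional to $U$, and satisfies $\|\Delta\|_1\le1$. A step shorter than $S^{-1/2}$ freezes a coordinate with probability at least $1/2$. Since $y$ is a bounded martingale, the process stops almost surely.

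For $\|b\|_\infty\le1/40$, put $Z=\sum_jb_jy_j+40\sum_jb_j^2y_j(1-y_j)$. Its increment is $Z_1-Z_2$, where
$$Z_1=\sum_jb_j\big(1+40b_j(1-2y_j)\big)\Delta_j,\qquad Z_2=40\sum_jb_j^2\Delta_j^2 .$$
We have $|Z_1|\le1/20$ and $0\le Z_2\le1/40$. Conditionally on the past, $\mathbb EZ_1=0$ and $\mathbb EZ_1^2\le\frac{16}{40}\mathbb EZ_2$. Hence
$$\mathbb E\exp(Z_1-Z_2)\le1-\mathbb EZ_2+2\mathbb EZ_1^2+2\mathbb EZ_2^2\le1 .$$
At termination, $\mathbb E\exp\langle b,y-y^0\rangle\le\exp(40\sum_jb_j^2p_j\omega_j)$. Take $b_j$ proportional to $e_j/\omega_j$ and apply Chernoff's method. ∎

### A.2 Cells adapted to a convex function

A *cell* is an invertible affine map $g(y)=o_g+M_gy$ of $\mathbb R^D$. Its shape is $R_g=M_g[-1,1]^D$. It *surrounds* $x$ if $x\in o_g+\frac12R_g$.

**Lemma 8.** *There is a set $\Gamma$ of cells such that, for every point $x$ and every origin-symmetric convex body $K$:*

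1. *some $g\in\Gamma$ surrounds $x$ and satisfies $2R_g\subseteq K$ and $|R_g|\ge c|K|$;*
2. *for $\alpha\in(0,1)$, at most $(C/\alpha)^{D^2+D}$ members of $\Gamma$ surround $x$ and satisfy $R_g\subseteq K$ and $|R_g|\ge\alpha|K|$.*

**Proof.** Give affine maps the norm $\|u\|=\max_{y\in[-1,1]^D}\|u(y)\|_\infty$. Call $g,g'$ close if both $g^{-1}g'$ and $g'^{-1}g$ are within $1/2$ of the identity. Let $\Gamma$ be a maximal set with no two close members.

By John's theorem, some cell $g'$ centred at $x$ has $3R_{g'}\subseteq K$ and $|R_{g'}|\ge c|K|$. A member $g\in\Gamma$ close to $g'$ surrounds $x$ and satisfies $\frac23R_{g'}\subseteq R_g\subseteq\frac32R_{g'}$. This proves part 1.

Closeness is invariant under a common affine change of the target space. For part 2 we may thus assume $x=0$, $K\subseteq[-1,1]^D$ and $|K|\ge c$. The cells in question have $\|g\|\le3/2$ and $\|M_g^{-1}\|\le C/\alpha$. Since $g^{-1}g'-\mathrm{id}=M_g^{-1}(g'-g)$, they are $c\alpha$-separated in a space of dimension $D^2+D$. A volume bound finishes the proof. ∎

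Suppose that $g$ surrounds $x$ and $t\ge1$. Let $J_{g,t}(f,x)$ be the multilinear interpolant of $f$ from the vertices of $o_g+tR_g$, evaluated at $x$, minus $f(x)$. This is linear in $f$ and vanishes on affine functions. Every interpolation weight is at least $4^{-D}$. Also put
$$\delta_xf(z)=\tfrac12\big(f(x+z)+f(x-z)\big)-f(x).$$
If $f$ is convex, $l$ is a supporting affine function at $x$, and $g$ also surrounds $x'$, then

$$0\le f-l\le4^DJ_{g,t}(f,x)\quad\text{on }o_g+tR_g,\tag{2}$$
$$J_{g,t}(f,x')\le4^DJ_{g,t}(f,x),\tag{3}$$
$$4^{-D}\max_{z\in R_g/2}\delta_xf(tz)\ \le\ J_{g,t}(f,x)\ \le\ 2\max_{z\text{ a vertex of }2R_g}\delta_xf(tz).\tag{4}$$

Indeed, $f-l$ is largest at a vertex, which gives (2). Inequality (3) and the left side of (4) follow from (2). The right side of (4) uses $o_g+tR_g\subseteq x+2tR_g$ and $(f-l)(x+z)\le2\delta_xf(z)$.

Fix an integer $L\ge1$, and put $\eta=4^{-L}$ and $\eta_\ell=4^\ell\eta$ for $0\le\ell\le L$. Let $\Gamma_\eta$ consist of the $g\in\Gamma$ that surround a point of $X$ and satisfy $R_g\subseteq[-1,1]^D$ and $|R_g|\ge c_0\eta^D$, for a small constant $c_0$. Integrating Lemma 8(2) over $x\in[-2,2]^D$ shows that $|\Gamma_\eta|\le C\eta^{-C}$. On $\Gamma_\eta$ define
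$$\operatorname{pen}(g)=\log(2^D/|R_g|)\in[0,CL].$$

A *type* $I$ is either $I_*=\{0,\dots,L\}$ or a singleton $\{\ell\}\subset I_*$. For a given type, write $\eta_I=\eta_{\min I}$ and $t_\ell=2^{\ell-\min I}$. Let $F=V+|\cdot|^2$, where $V$ is convex and 1-Lipschitz. Define
$$\Theta_g(x)=\sum_{\ell\in I}\frac{J_{g,t_\ell}(F,x)}{\eta_\ell},\qquad \varphi_x(z)=\sum_{\ell\in I}\frac{\delta_xF(t_\ell z)}{\eta_\ell},\qquad K_I(x)=\{z:\varphi_x(z)\le1\}.$$
The function $\varphi_x$ is convex, even and zero at the origin. Since $|z|^2\le\delta_xF(z)\le|z|+|z|^2$, the body $K_I(x)$ lies between the centred balls of radii $\eta/4$ and $\sqrt{\eta_I}$. These bodies are multiscale versions of Macbeath regions (Ewald et al., 1970).

Set $C_1=2\cdot16^D$. We call $g\in\Gamma_\eta$ *adapted to $(F,I)$ at $x\in X$* if it surrounds $x$ and
$$\Theta_g(x)/C_1+\operatorname{pen}(g)\le C_1\Theta_{g'}(x)+\operatorname{pen}(g')\tag{5}$$
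for all $g'\in\Gamma_\eta$ that surround $x$. Let $\mathcal N_I(F)$ be the set of cells adapted at some point of $X$.

**Lemma 9.** *(a) If $g$ is adapted at $x$, then $\Theta_g(x)\le C$ and $cK_I(x)\subseteq R_g\subseteq CK_I(x)$.*

*(b) We have $|\mathcal N_I(F)|\le C|I|^D\eta_I^{-D/2}$.*

**Proof.** Write $K=K_I$.

(a) Lemma 8(1), applied to $K(x)$, gives a cell $g'$, which lies in $\Gamma_\eta$ when $c_0$ is small. By (4), $\Theta_{g'}(x)\le2^{D+1}$. Thus (5) gives
$$\Theta_g(x)/C_1\le C+\log\big(|R_g|/|K(x)|\big).$$
By (4) and convexity, $R_g\subseteq C(1+\Theta_g(x))K(x)$. Together these force $\Theta_g(x)\le C$, $R_g\subseteq CK(x)$ and $|R_g|\ge c|K(x)|$. After placing $K(x)$ in John position, the last two facts show that $R_g$ has width at least $c$ in every direction. Hence $R_g\supseteq cK(x)$.

(b) Let $g$ be adapted at $x$, and let it surround $x'$. Then $x'\in[-2,2]^D$. By (3) and (4), $R_g\subseteq CK(x')$.

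For the reverse inclusion, note that $x''=x+\frac12(x-x')$ lies in $o_g+R_g$ and that $x=\frac23x''+\frac13x'$. Convexity and (2) give
$$\delta_xF(z/3)\le\tfrac13\delta_{x'}F(z)+\tfrac23F(x'')+\tfrac13F(x')-F(x)\le\tfrac13\delta_{x'}F(z)+C\eta_I .$$
Summing over scales gives $\varphi_x(z/3)\le C$ for $z\in K(x')$. Therefore $K(x')\subseteq CK(x)\subseteq CR_g$.

By Lemma 8(2), each $x'$ is then surrounded by at most $C$ members of $\mathcal N_I(F)$, all with volume comparable to $|K(x')|$. It follows that
$$|\mathcal N_I(F)|\le C\int_{[-2,2]^D}\frac{dx}{|K(x)|}.$$

We bound the integral by exponential tilting, as in Klartag (2006). Consider the densities proportional to $\exp((\langle\vartheta,y\rangle-F(y))/\eta_\ell)$. This exponential family has full support, and its parameter space is $\mathbb R^D$. So there is a smooth map $\vartheta_\ell(x)$ giving the member with mean $x$. Its Jacobian is $\eta_\ell\Sigma_\ell(x)^{-1}$, where $\Sigma_\ell(x)$ is the covariance of that member. Integration by parts gives $\vartheta_\ell(x)=\mathbb E\nabla F$, so $|\vartheta_\ell(x)-2x|\le1$.

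On the ball of radius $1/9$, an isotropic log-concave density is within a factor depending only on $D$ of its value at the origin (Lovász and Vempala, 2007, Theorem 5.14). Taking logarithms and using convexity, we obtain
$$\delta_xF(z)\le C\eta_\ell\sqrt{z^\top\Sigma_\ell^{-1}z}\qquad\text{whenever }z^\top\Sigma_\ell^{-1}z\le1/81 .$$

Let $W(x)=\sum_{\ell\in I}\eta_\ell\Sigma_\ell(x)^{-1}$. Since $t_\ell^2=\eta_\ell/\eta_I$, Cauchy–Schwarz shows that $K(x)$ contains the ellipsoid $\{z:z^\top W(x)z\le c\eta_I/|I|\}$. Hence
$$1/|K(x)|\le C(|I|/\eta_I)^{D/2}\sqrt{\det W(x)}.$$
The map $\sum_{\ell\in I}\vartheta_\ell$ has the positive definite Jacobian $W$, so it is injective. It sends $[-2,2]^D$ into a ball of radius $C|I|$, so $\int\det W\le C|I|^D$. One more application of Cauchy–Schwarz completes the proof. ∎

## Appendix B. Proof of Theorem 3

### B.1 Interpolating signs with ridge functions

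Fix integers $m,q\ge1$ and put $\Lambda=\log(2mq)$. For $a\in\{0,\dots,q-1\}^D$ let
$$\mathcal Y_a=\big\{(i+a/q)/m:\ i\in\{0,\dots,m-1\}^D\big\}.$$
These sets partition a grid $\mathcal Y\subset[0,1)^D$ of spacing $1/(mq)$.

**Lemma 10.** *There are $N\le Cm^D\Lambda$ affine 1-Lipschitz functions $\alpha_j$, with $|\alpha_j|\le1$ on $[0,1]^D$, that have the following property. Let $0<\tau\le cm^{-(D+3)/2}\Lambda^{-1/2}$. For each $a$ and at least 99% of the patterns $z\in\{\pm1\}^{\mathcal Y_a}$, there is $\mu\in[-1,1]^N$ with $\sum_j\mu_j=0$ such that*
$$\zeta(y)=\frac1N\sum_j\mu_j\,\alpha_j(y)_+$$
*equals $\tau z$ on $\mathcal Y_a$ and satisfies $|\zeta|\le C\sqrt\Lambda\,\tau$ on $\mathcal Y$.*

**Proof.** Draw $(v,t)$ uniformly from $[0,1]^{D-1}\times[-D,2]$. Put
$$l(y)=y_D-\sum_{i<D}v_iy_i-t,\qquad T(y)=(1-4m|l(y)|)_+ .$$
For $e\in\mathbb R^{\mathcal Y_a}$, let $\hat e(\omega)=\sum_ye_y\exp(-2\pi\mathrm i\langle\omega,y\rangle)$. Its modulus has period $m$ in each coordinate, and $|\hat e|^2$ integrates to $m^D|e|^2$ over a period.

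The interval $[-D,2]$ contains the support in $t$ of every $T(y)$. The Fourier transform of $(1-4m|\cdot|)_+$ is at least $c/m$ on $[m,2m]$. Plancherel's theorem in $t$, followed by the substitution $\omega'=-\xi v$, therefore gives
$$\mathbb E\Big(\sum_ye_yT(y)\Big)^2\ge\frac c{m^2}\int_m^{2m}\!\!\int_{[0,1]^{D-1}}|\hat e(-\xi v,\xi)|^2\,dv\,d\xi\ge\frac cm|e|^2 .$$
On each line parallel to the last axis, $T$ is nonzero at no more than one point of $\mathcal Y_a$. So the restriction $T^a$ of $T$ to $\mathcal Y_a$ has $|T^a|^2\le m^{D-1}$. Also $\mathbb ET(y)^2\le1/m$.

The matrix Chernoff bound (Tropp, 2012) concerns a sum of independent positive semidefinite $n\times n$ matrices of norm at most $R$. If the sum has mean at least $\varsigma\,\mathrm{Id}$, then it is at least $\frac\varsigma2\mathrm{Id}$ except with probability $n\exp(-\varsigma/(8R))$. Together with the scalar Chernoff bound, this yields $N_0=\lceil Cm^D\Lambda\rceil$ draws $T_i$ such that, for all $a$ and all $y\in\mathcal Y$,
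$$G_a:=\frac1{N_0}\sum_iT_i^a(T_i^a)^\top\succeq\frac cm\mathrm{Id},\qquad\frac1{N_0}\sum_iT_i(y)^2\le\frac2m .$$

Set $\nu_i=(T_i^a)^\top G_a^{-1}z$ and $\zeta_0=N_0^{-1}\sum_i\nu_iT_i$. Then $\zeta_0=z$ on $\mathcal Y_a$. As a linear form in $z$, each $\nu_i$ has norm at most $Cm^{(D+1)/2}$. Each $\zeta_0(y)$ has norm at most $C$, since Cauchy–Schwarz gives $\zeta_0(y)^2\le(2/m)\,z^\top G_a^{-1}z$ for every real $z$. By Hoeffding's inequality, 99% of sign patterns satisfy
$$\max_i|\nu_i|\le Cm^{(D+1)/2}\sqrt\Lambda,\qquad\max_{y\in\mathcal Y}|\zeta_0(y)|\le C\sqrt\Lambda .$$

Finally, $T=4m\big[(l+\frac1{4m})_+-2l_++(l-\frac1{4m})_+\big]$. Let the $\alpha_j$ be these $3N_0$ affine functions divided by $D+2$. Expanding $\zeta=\tau\zeta_0$ gives coefficients $\mu_j$ that sum to zero and have size at most $C\tau m^{(D+3)/2}\sqrt\Lambda\le1$. ∎

### B.2 The hard instance

Let $b\ge1$ be an integer, and suppose that $b^D\le H$ and $2q^D\le A$. Put
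$$\rho=\frac1{4Db},\qquad\lambda=\frac1{2b^D},\qquad\beta=\gamma^2(1-\lambda),\qquad\tau=\frac c{\sqrt\Lambda}\min\big\{m^{-\frac{D+3}2},(mq)^{-2}\big\}.$$
Then $\beta\ge1/8$ and $\lambda\le1-\beta\le5\lambda$.

Regions are indexed by $k\in\{0,\dots,b-1\}^D$ and have corners $x_k=k/b$. Let $\mathcal X_a=\bigcup_k(x_k+\rho\mathcal Y_a)$. The test tasks are the $(bmq)^D$ points of $\bigcup_a\mathcal X_a\subset[0,1]^D$.

All rewards below are affine in $x$, with coefficients bounded by $C$. Taking $w=(1,x)/\sqrt d$ and rescaling the features places them in the model of Section 2. This multiplies all values by a constant, which we absorb into $\epsilon$.

There are $\lfloor S/2\rfloor$ hubs. Draw independent uniform signs $z_{u,x}$, one for each hub $u$ and test task $x$. The signs of hub $u$ on $x_k+\rho\mathcal Y_a$ form a *block* $(u,a,k)$. Call a block good if Lemma 10 applies to it, and let $\mu^{u,a,k}$ and $\zeta^{u,a,k}$ be as in that lemma. For other blocks set both to zero. The MDP has three kinds of states.

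**Offers.** There is a state $(k,j)$ for each region $k$ and each $j\le N$. Two of its actions are self-loops. Their rewards are the two affine functions whose maximum is
$$|x|^2+\rho^2\big(D+2-|y|^2+\alpha_j(y)_+\big),\qquad y=(x-x_k)/\rho .\tag{6}$$
The quadratic terms in (6) cancel. A third action has reward zero and moves to a uniformly random hub.

**Exits.** These are absorbing states with two actions, so each has a maximum of two affine functions as its optimal value. For each $a$ we need a distribution over exits whose mean optimal value is
$$\frac{1-\beta}{\gamma^2\lambda}\big(|x|^2-\operatorname{dist}(x,\mathcal X_a)^2\big).$$
The prefactor is at most 20. Since $\mathcal X_a$ is a product set, the bracket is a sum over coordinates of functions of the form
$$\max_i(2\xi_it-\xi_i^2)=2\xi_1t-\xi_1^2+\sum_{i<bm}(\xi_{i+1}-\xi_i)(2t-\xi_i-\xi_{i+1})_+ ,$$
where $0\le\xi_1<\dots<\xi_{bm}\le1$. Each such function is a convex combination of $bm$ maxima of two affine functions with bounded coefficients. Each coordinate has $q$ possible shifts, so $Dbmq$ exits suffice for all $a$.

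**Hubs.** Hub $u$ has actions $(a,\sigma)$ with $\sigma=\pm1$, all with reward zero. With probability $\lambda$, the next state is drawn from exit distribution $a$. Otherwise it is offer $(k,j)$ with conditional probability $(1+\sigma\mu_j^{u,a,k})/(b^DN)$.

Spare actions duplicate existing ones, and spare states are isolated. The construction fits if
$$b^DN+Dbmq\le S/2.\tag{7}$$
The features do not depend on the signs.

### B.3 Good policies reveal the signs

Fix a test task $x=x_{k_0}+\rho y$ with $y\in\mathcal Y_{a_0}$, and measure values relative to $|x|^2$. In region $k_0$, the stopping values (6) lie in $[v_0,v_0+\rho^2]$, where $v_0=\rho^2(D+2-|y|^2)\ge2\rho^2$. Let $\bar v$ be their average. In any other region $k$ they are at most $-\rho^2$, because $|x-x_k|/\rho\ge4D-1$.

For a stationary policy $\pi$, define the continuation value $\Omega^\pi$ by
$$|x|^2+\Omega^\pi=\gamma\operatorname{avg}_uV_u^\pi(x).$$
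The relative value of $\pi$ at an offer is a convex combination of its two relative loop rewards and $\Omega^\pi$. Under every hub action, the conditional probability that an offer lies in region $k_0$ is $2\lambda$.

We first show that $\Omega^\pi\le v_0$. Otherwise, offers in region $k_0$ would be worth at most $\Omega^\pi+\rho^2$ and the others at most $\Omega^\pi$. This gives $\Omega^\pi\le\beta\Omega^\pi+2\lambda\beta\rho^2$, so $\Omega^\pi\le2\rho^2\le v_0$, a contradiction.

Define
$$R_u(a,\sigma)=-(1-\beta)\operatorname{dist}(x,\mathcal X_a)^2+2\lambda\beta\rho^2\sigma\,\zeta^{u,a,k_0}(y).$$
If $\Omega^\pi\ge-\rho^2$, then offers in region $k_0$ are worth at most their stopping values, and the others at most $\Omega^\pi$. Therefore
$$(1-\beta+2\lambda\beta)\,\Omega^\pi\le2\lambda\beta\bar v+\operatorname{avg}_u\mathbb E_{\pi(\cdot|u)}R_u .\tag{8}$$

Let $\pi^\circ$ play $(a_0,z_{u,x})$ at hub $u$, take the better loop at exits and in region $k_0$, and continue at other offers. It satisfies (8) with equality. Its hub action has $R_u=2\lambda\beta\rho^2\tau$ if block $(u,a_0,k_0)$ is good, and $R_u=0$ otherwise. In particular, $\Omega^{\pi^\circ}\ge0$.

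Every other hub action has $R_u\le0$. This is immediate for $(a_0,-z_{u,x})$. For $a\ne a_0$ it follows from $\operatorname{dist}(x,\mathcal X_a)\ge\rho/(mq)$, the bound $|\zeta|\le C\sqrt\Lambda\tau$ and the choice of $\tau$. Since $1-\beta+2\lambda\beta\le7\lambda$, we obtain
$$\operatorname{avg}_u\big(V_u(x)-V_u^\pi(x)\big)\ge\frac{\rho^2\tau}{28}\operatorname{avg}_u\Big[\mathbf 1\{(u,a_0,k_0)\text{ good}\}\,\pi(\sigma\ne z_{u,x}\mid u)\Big].$$
This inequality also holds when $\Omega^\pi<-\rho^2$, because the left side is then at least $\rho^2$.

Now suppose that a scheme has risk $\epsilon\le c\rho^2\tau$. Guess $z_{u,x}$ by sampling the decoded policy for task $x$ at hub $u$. The average error probability is at most $0.1$, of which at most $0.01$ comes from bad blocks. Let $U$ be the shared randomness and $h_2$ the binary entropy. Independence of the signs, Fano's inequality and concavity of $h_2$ give
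$$B\ge I(z;Y\mid U)\ge\big(1-h_2(0.1)\big)\lfloor S/2\rfloor(bmq)^D\ge cS(bmq)^D .$$

### B.4 Choice of parameters

Put $E=c'/(\epsilon\sqrt{\log(1/\epsilon)})$ and $T=(c'S/\log S)^{1/D}$, for a small constant $c'$. Both are at least one when $\epsilon\le\epsilon_0$ and $S\ge S_0$. Define the real numbers
$$b=\min\{H^{1/D},T,\sqrt E\},\qquad m=\min\Big\{\frac Tb,\Big(\frac E{b^2}\Big)^{\frac2{D+3}}\Big\},\qquad q=\min\Big\{\Big(\frac A2\Big)^{1/D},\frac{\sqrt E}{bm}\Big\}.$$
Each is at least one, since $bm\le\sqrt E$. Checking the three cases for $b$ gives
$$(bmq)^D\ge\min\Big\{\tfrac A2T^D,\ \tfrac A2H^{\frac{D-1}{D+3}}E^{\frac{2D}{D+3}},\ E^{D/2}\Big\}.$$
Round $b,m,q$ down to integers, which loses a factor of at most $8^D$.

Since $bm\le T$, $q\le S^{1/D}$ and $D\ge2$, condition (7) holds. Since $b^2m^{(D+3)/2}\le E$, $(bmq)^2\le E$ and $\Lambda\le\log(1/\epsilon)$, we also have $\epsilon\le c\rho^2\tau$. The theorem follows. ∎

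## Appendix C. Proof of Theorem 4

We use the notation of Appendix A.2. Let $L\ge1$ be such that $k:=\eta^{-D/2}\ge H$, and put
$$\lambda=(k/H)^{1/D}\ge1,\qquad\theta=\lambda^{(1-D)/2}\le1,\qquad f_j=V_j+|\cdot|^2 .$$
We describe the construction for one face of the cube of tasks. To treat all $2d$ faces with one kernel, take the union of their constraints and the sum of their weights. Increasing the weights only improves the bounds below.

### C.1 Construction

Fix a row $p=P_{sa}$ and let $F=\sum_jp_jf_j$. For $g\in\mathcal N_{\{\ell\}}(F)$, define the marked set
$$E_{\ell,g}=\{j:\ J_{g,1}(f_j,o_g)\ge C_2\eta_\ell\},$$
where $C_2$ is chosen below. Apply Lemma 7, independently for each row, with the following constraint vectors:

- the all-ones vector;
- the indicators of all sets $E_{\ell,g}$;
- the vector $(f_j(v))_j$ for each vertex $v$ of $o_g+t_\ell R_g$, over all types $I$, all $g\in\mathcal N_I(F)$ and all $\ell\in I$.

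Omitting sets of probability zero, use the weights
$$\omega_j=M\Big(k+\sum_{\ell=0}^L2^{\ell D}\sum_{g\in\mathcal N_{\{\ell\}}(F)}\frac{\mathbf 1\{j\in E_{\ell,g}\}}{p(E_{\ell,g})}\Big).\tag{9}$$
Here $M$ is a large constant multiple of the confidence parameter $t\ge1$ in Lemma 7. By Lemma 9(b), there are at most $CL^{D+1}k$ constraints, and $p\omega\le CMLk$. Each row of $\hat P$ therefore has at most $C(L^{D+1}+ML)k$ nonzero entries.

In C.2–C.5 we fix $x\in X$ and write $V$ for the vector $(V_j(x))_j$. The concentration events are collected in C.6.

### C.2 The potential

Let $\chi(u)=u+\log(1+u)$. This function is concave, with $\chi(0)=0$ and $1\le\chi'\le2$. Define
$$\Psi(f)=\sum_I\ \min_{g\in\Gamma_\eta\text{ surrounding }x}\Big\{\sum_{\ell\in I}\chi\Big(\frac{J_{g,t_\ell}(f,x)}{\eta_\ell}\Big)+\operatorname{pen}(g)\Big\},\qquad\Psi_j=\Psi(f_j).$$
Every minimiser satisfies (5). By Lemma 9(a), $0\le\Psi_j\le CL^2$.

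Put $\operatorname{gap}(s,a)=V_s(x)-(1-\gamma)r_x(s,a)-\gamma pV\ge0$. Apply the Bellman inequality at the vertices of a cell. Since the reward is affine and $J_{g,t}(|\cdot|^2,x)\ge0$, we get
$$\gamma J_{g,t}(F,x)\le J_{g,t}(f_s,x)+\operatorname{gap}(s,a).\tag{10}$$
We have $\gamma\chi(u)\le\chi(\gamma u)$, $\operatorname{pen}\ge0$ and $\sum_I\sum_{\ell\in I}2/\eta_\ell\le6/\eta$. It follows that
$$\gamma\Psi(F)\le\Psi_s+6\operatorname{gap}(s,a)/\eta.\tag{11}$$

### C.3 The error of one row

Let $g_I$ attain the minimum of type $I$ in $\Psi(F)$. For $\ell\in I$ put
$$u_j^{I,\ell}=J_{g_I,t_\ell}(f_j,x)/\eta_\ell\ge0,\qquad\bar u^{I,\ell}=pu^{I,\ell}.$$
By linearity and Lemma 9(a), $\bar u^{I,\ell}\le C$. Let $h_j^{I,\ell}\ge0$ be the amount by which the tangent to $\chi$ at $\bar u^{I,\ell}$ exceeds $\chi$ at $u_j^{I,\ell}$. We omit the superscripts when $(I,\ell)=(I_*,0)$, and write $E_\ell=E_{\ell,g_{\{\ell\}}}$.

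By (3), $j\in E_\ell$ implies $u_j^{\{\ell\},\ell}\ge4^{-D}C_2$. Choose $C_2$ so large that this forces $h_j^{\{\ell\},\ell}\ge1$. Evaluating the minima in $\Psi_j$ at the cells $g_I$ gives
$$\Psi_j\le\Psi(F)+Z_j-h_j-\sum_\ell\mathbf 1\{j\in E_\ell\},\qquad Z_j=\sum_I\sum_{\ell\in I}\chi'(\bar u^{I,\ell})(u_j^{I,\ell}-\bar u^{I,\ell}).\tag{12}$$
Let $\xi=(\hat p-p)V/\eta$. The exact constraints give $(\hat p-p)u^{I,\ell}=-4^{-\ell}\xi$. Hence $pZ=0$ and $|\hat pZ|\le6|\xi|$. Define
$$G=ph+\sum_\ell p(E_\ell)+\frac1H .$$

We claim that every $j$ in the support of $p$ satisfies
$$\frac{1+u_j}{\omega_j}\le\frac{C\theta^2G}M.\tag{13}$$

By definition, $2^\ell K_{I_*}(x)\subseteq K_{\{\ell\}}(x)$. Lemma 9(a) thus gives a constant $c_1$ with $c_12^\ell(2R_{g_{I_*}})\subseteq\frac12R_{g_{\{\ell\}}}$. By (4), some $z\in2R_{g_{I_*}}$ has $\delta_xf_j(z)\ge\eta u_j/2$. If $c_12^\ell\ge1$, convexity gives $\delta_xf_j(c_12^\ell z)\ge c_12^\ell\eta u_j/2$. Then (4) and (3) yield
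$$J_{g_{\{\ell\}},1}(f_j,o_{g_{\{\ell\}}})\ge c\,2^\ell\eta u_j .$$
So there is a constant $C_3$ such that $c_12^\ell\ge1$ and $u_j\ge C_32^\ell$ together imply $j\in E_\ell$. Since $|z|\le C\sqrt\eta$, we also have $u_j\le C2^L$. Enlarge $C_3$ so that $u_j\le C_32^L$.

If $u_j<2C_3\max\{\lambda,1/c_1\}$, then $\omega_j\ge Mk=MH\lambda^D$ gives (13). Otherwise, take the largest $\ell$ with $C_32^\ell\le u_j$. It satisfies $\ell\le L$ and $2^\ell\ge\max\{\lambda,1/c_1\}$, so $j\in E_\ell$. By (9),
$$\frac{1+u_j}{\omega_j}\le\frac{C\,2^{\ell(1-D)}p(E_\ell)}M\le\frac{C\theta^2G}M .$$
This proves the claim.

Put $e_j=u_j-\bar u$. Then $h_j=y-\log(1+y)$ with $y=e_j/(1+\bar u)$. Since $y-\log(1+y)\ge y^2/(2+2|y|)$, we have $e_j^2\le C(1+u_j)h_j$. Also $0\le h_j\le|e_j|\le C(1+u_j)$. By (13), both $e'=e$ and $e'=h$ satisfy
$$\sum_jp_j(e'_j)^2/\omega_j\le C\theta^2G^2/M,\qquad\max_{j:p_j>0}|e'_j|/\omega_j\le C\theta^2G/M .$$
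When $M/t$ is a sufficiently large constant, Lemma 7 gives
$$|\xi|\le\theta G/100,\qquad|(\hat p-p)h|\le\theta G/100,$$
except with probability $4\exp(-t)$.

Average (12) under $p'\in\{p,\hat p\}$ and use $\hat p(E_\ell)=p(E_\ell)$. In both cases $\Psi(F)-p'\Psi+1/H\ge G/2$. Hence
$$|(\hat p-p)V|\le\frac{\eta\theta}{50}\big(\Psi(F)-p'\Psi+1/H\big).$$
Set $\Phi_j=\eta\theta(\Psi_j+1)/50$. Then $0\le\Phi_j\le\bar\epsilon$, where $\bar\epsilon=C_4\eta\theta L^2$. Combining the last display with (11), we obtain, for every $(s,a)$ and both $P'\in\{P,\hat P\}$,
$$\gamma\big|(\hat P_{sa}-P_{sa})V\big|\le\Phi_s-\gamma P'_{sa}\Phi+\tfrac18\operatorname{gap}(s,a).\tag{14}$$

### C.4 Optimal values

Let $\hat V$ and $\hat Q$ be the optimal values and action values of $\hat P$ at task $x$, and put $\Delta=\hat V-V$. Then
$$\hat Q(s,a)-V_s=\gamma\hat P_{sa}\Delta+\gamma(\hat P_{sa}-P_{sa})V-\operatorname{gap}(s,a).\tag{15}$$
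Take $a$ optimal in $\hat P$. Then (14) gives $\Delta_s-\Phi_s\le\gamma\hat P_{sa}(\Delta-\Phi)$ for every $s$, so $\Delta\le\Phi$. Now take $a$ optimal in $P$. Then $\Delta_s+\Phi_s\ge\gamma\hat P_{sa}(\Delta+\Phi)$, so $\Delta\ge-\Phi$. Thus $\|\Delta\|_\infty\le\bar\epsilon$.

### C.5 Policies

We use the absorbing-state construction of Agarwal et al. (2020). Let $\hat V^{s,v}$ be the optimal value in $\hat P$ after state $s$ is made absorbing with reward $v$. It is independent of the rows at $s$ and is 1-Lipschitz in $v$. It equals $\hat V$ when $v=\hat V_s$, because $\hat V$ then solves the modified Bellman equation.

Take a grid of mesh $\bar\epsilon/H$ in $[-\sqrt d,\sqrt d]$. For each $v$ in the grid, clip $\hat V^{s,v}-V$ to $[-\bar\epsilon,\bar\epsilon]$, centre it under $p=P_{sa}$, and apply Lemma 7 using $\omega_j\ge MH$. By C.4, one of the clipped vectors is within $\bar\epsilon/H$ of $\Delta$. Hence
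$$|(\hat p-p)\Delta|\le C\sqrt{\frac{\operatorname{Var}_p\Delta}H}+\frac{C\bar\epsilon}H\le\frac{\operatorname{Var}_p\Delta}{100\,\bar\epsilon}+\frac{C\bar\epsilon}H.\tag{16}$$

Let $\pi$ be any deterministic policy with $\iota_s:=\hat V_s-\hat Q(s,\pi(s))\le\bar\epsilon/H$ for all $s$. For the row $p$ of $(s,\pi(s))$, put $b_s=\gamma(\hat p-p)V$ and $b'_s=\gamma(\hat p-p)\Delta$. Identity (15) becomes
$$\Delta_s-\gamma p\Delta=\iota_s+b_s+b'_s-\operatorname{gap}(s,\pi(s)).\tag{17}$$

Write $\langle y\rangle=\mathbb E\sum_{i\ge0}\gamma^iy_{s_i}$ along a trajectory of $\pi$ in $P$ from a fixed state. The loss of $\pi$ at that state is $\mathcal L=\langle\operatorname{gap}\rangle$. Telescoping (17), and (14) with $P'=P$, gives
$$\mathcal L\le2\bar\epsilon+\langle|b|\rangle+\langle|b'|\rangle,\qquad\langle|b|\rangle\le\bar\epsilon+\mathcal L/8 .$$

For $b'$ we use a total variance argument, as in Azar et al. (2013). We have
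$$\gamma\operatorname{Var}_p\Delta\le\gamma p(\Delta^2)-\Delta_s^2+2\bar\epsilon\,|\Delta_s-\gamma p\Delta| .$$
The first two terms telescope to a nonpositive number. By (17),
$$\langle\gamma\operatorname{Var}\Delta\rangle\le2\bar\epsilon\big(\bar\epsilon+\langle|b|\rangle+\langle|b'|\rangle+\mathcal L\big).$$
Substituting into (16) and rearranging gives $\langle|b'|\rangle\le C\bar\epsilon+\mathcal L/8$. Therefore $\mathcal L\le C\bar\epsilon$.

### C.6 All tasks and message length

Take a net of each face with mesh $\bar\epsilon/(8H)$. Over all net points, the preceding steps use at most $CSAk^C$ concentration events. With $t=C\log(SAk)$, some outcome $\hat P$ satisfies all of them, and the encoder selects such an outcome.

Moving to the nearest net point changes all values and optimal action values by at most $\bar\epsilon/(8H)$. Quantising each row to $\ell_1$ accuracy $\bar\epsilon/(8\sqrt dH^2)$ changes them by at most the same amount. So an optimal deterministic policy for any task, in either $\hat P$ or its quantised version, meets the hypothesis of C.5 at the nearest net point. Both the value error and the policy loss are thus at most $C\bar\epsilon$ for all tasks.

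Finally,
$$\bar\epsilon=C_4L^2H^{\frac{D-1}{2D}}k^{-\frac{D+3}{2D}},\qquad k=2^{LD}.$$
Choose the least $L\ge1$ with $k\ge H$ and $C\bar\epsilon\le\epsilon$. Then $L=O(\log(H/\epsilon))$ and $k=\tilde O(\max\{H,\kappa\})$. The support bound of C.1 and Section 2.1 complete the proof. ∎

## Appendix D. Proof of Theorem 5

Fix a face and again put $f_s=V_s+|\cdot|^2$. For $g\in\Gamma_\eta$, let $\pi_g$ be a deterministic policy that is optimal at all states for task $o_g$. Define the affine score
$$\sigma_{s,g}(x)=V_s^{\pi_g}(x)-J_{g,1}(f_s,o_g)-\eta\operatorname{pen}(g).$$
The action $a=\pi_g(s)$ has zero gap at task $o_g$. Using (10) at that task, and $\operatorname{pen}\ge0$, we get
$$\sigma_{s,g}(x)\le(1-\gamma)r_x(s,a)+\gamma\sum_jP_{sa}(j)\,\sigma_{j,g}(x).\tag{18}$$

Fix $x\in X$, and let $U_s$ be the largest score among cells of $\Gamma_\eta$ that surround $x$. The function $V_s^{\pi_g}$ supports $V_s$ at $o_g$. By (2) and (3), every such cell satisfies
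$$J_{g,1}(f_s,x)/C_1\le V_s(x)-V_s^{\pi_g}(x)+J_{g,1}(f_s,o_g)\le C_1J_{g,1}(f_s,x).$$
So a cell attaining $U_s$ is adapted to $(f_s,\{0\})$ at $x$. Lemma 9(a) then gives $U_s\ge V_s(x)-C\eta L$.

For each $s$ and each $g\in\mathcal N_{\{0\}}(f_s)$, the encoder sends the index of $g$, the action $\pi_g(s)$, and $\sigma_{s,g}$ to uniform accuracy $\eta/H$ on $X$. By Lemma 9(b), this takes at most $CS\eta^{-D/2}\log(AH/\eta)$ bits.

The cell chosen by the decoder has true score at least $U_s-2\eta/H$. By (18), the decoded policy satisfies
$$U_s-2\eta/H\le(1-\gamma)r_x(s,\pi(s))+\gamma P_{s\pi(s)}U .$$
Iterating gives $V_s^\pi(x)\ge U_s-2\eta\ge V_s(x)-C\eta L$. Choosing the least $L\ge1$ with $C\eta L\le\epsilon$ proves the theorem. ∎
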